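\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\blunt}{\mathrel{\vdash\!\dashv}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[A Short Proof of the Trek Rule]{A Short Proof of the Trek Rule for the Lyapunov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical models, Lyapunov equation, Pascal's rule, treks}
\subjclass{62R01, 62A09, 15A24}

\begin{abstract}
Hansen's trek rule writes the solution of the Lyapunov equation as a sum over treks without self-loops, with coefficients that are power series in the diagonal of the drift matrix. We prove it by substitution. Pascal's rule gives a recursion for the coefficients, and this recursion, summed over treks, is the Lyapunov equation. Under the original hypotheses the rule holds as a power series summed by degree. As an ordinary series over treks it holds whenever it converges, and an example on two nodes shows that it need not converge. The recursion also gives a finite formula for the coefficients.
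\end{abstract}

\maketitle

\section{Introduction}

Let $M = (m_{ij})$ be a real $d \times d$ matrix that is \emph{stable}, meaning that its eigenvalues lie in the open left half-plane, and let $C = (c_{ij})$ be positive semidefinite. In equilibrium, the process $\mathrm{d}X_t = MX_t\,\mathrm{d}t + C^{1/2}\mathrm{d}W_t$ has a covariance matrix $\Sigma$ determined by the Lyapunov equation
\begin{equation} \label{eq:lyap}
M\Sigma + \Sigma M^T + C = 0.
\end{equation}
Theorem 2.5 in \cite{Hansen} expresses $\Sigma_{ij}$ as a sum over the treks from $i$ to $j$ in a graph associated with $M$ and $C$.

The purpose of this note is to give a shorter proof of that trek rule, stated below as Theorem \ref{thm:main}. The original proof writes $\Sigma$ as an integral of matrix exponentials, expands the exponentials, justifies termwise integration and evaluates gamma integrals. This gives an intermediate trek rule, which is then rearranged. Convergence of the coefficients is deduced afterwards by Perron--Frobenius theory. We instead check that the proposed sum solves \eqref{eq:lyap}, which takes one application of Pascal's rule. The whole argument consists of the proofs of Lemma \ref{lem:pascal} and Theorem \ref{thm:main}.

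The original statement needs one qualification. Read as an ordinary series indexed by treks, it is false in general, because the terms can be unbounded (Example \ref{ex:div}). We prove it under the original hypotheses as a power series expansion, and we prove it as an ordinary series in every case where that series converges.

The closest earlier argument is the proof of Proposition 4.3 in \cite{Boege}, which treats acyclic graphs with all $m_{ii}$ equal by induction along a topological order. The idea of deleting an end edge of a trek and applying Pascal's rule is theirs. What we add is that the same step accounts for arbitrary self-loop weights, and that uniqueness of $\Sigma$ can replace the induction, so that cycles are allowed. Trek rules based on the integral representation begin with \cite{Varando} and were extended to higher cumulants by \cite{Recke}. Expansions of $\Sigma$ in powers of $M + I$ also occur in the literature on networks, see \cite{Barnett} and \cite{Schwarze}, and the geometric series we use to sum by degree is the standard fixed-point iteration.

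\subsection{The Lyapunov equation}
For a square matrix $A$, the eigenvalues of the linear map $X \mapsto AX + XA^T$ are the sums $\mu + \nu$, where $\mu$ and $\nu$ are eigenvalues of $A$ \citep[Theorem 4.4.5]{Horn}. Hence \eqref{eq:lyap} has exactly one solution when $M$ is stable. This does not require $C$ to be semidefinite, and from now on $C$ is any real symmetric matrix. Following \cite{Hansen}, put $\Lambda = M + I$, and write $\lambda_k = m_{kk} + 1$ for its diagonal entries. Then \eqref{eq:lyap} is equivalent to
\begin{equation} \label{eq:fix}
\Sigma = \tfrac12 C + \Phi(\Sigma), \qquad \Phi(X) = \tfrac12(\Lambda X + X\Lambda^T).
\end{equation}
Each eigenvalue of $\Phi$ is an average of two eigenvalues of $\Lambda$. Thus if $\Lambda$ has spectral radius less than $1$, so does $\Phi$.

\subsection{Graphs}
We use the terminology of \cite{Hansen}. A mixed graph $\mathcal{G}$ on $\{1, \ldots, d\}$ has directed edges $i \to j$, among them all self-loops $i \to i$, and blunt edges $i \blunt j$, where $i = j$ is allowed. The pair $(M, C)$ is \emph{compatible} with $\mathcal{G}$ if $m_{ji} = 0$ whenever $i \to j$ is absent and $c_{ij} = 0$ whenever $i \blunt j$ is absent. Deleting the directed self-loops leaves the \emph{base graph} $\mathcal{G}_0$.

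\section{Treks and trek rules}

\begin{definition}
A base trek from $i$ to $j$ is a walk in $\mathcal{G}_0$ of the form
\[
\tau: \quad i = i_n \leftarrow \cdots \leftarrow i_0 \blunt j_0 \rightarrow \cdots \rightarrow j_m = j,
\]
where $n = n(\tau) \geq 0$ and $m = m(\tau) \geq 0$, and nodes may be repeated. Its length is $l(\tau) = n + m$, and its weight is
\[
\omega(\tau) = \omega(M, C, \tau) = c_{i_0 j_0} \prod_{r=1}^{n} m_{i_r i_{r-1}} \prod_{s=1}^{m} m_{j_s j_{s-1}}.
\]
The set of base treks from $i$ to $j$ is denoted $\mathcal{T}_0(i, j)$.
\end{definition}

No diagonal entry of $M$ enters the weight, so $\omega(M, C, \tau) = \omega(\Lambda, C, \tau)$.

The coefficient of $\tau$ in the trek rule is a sum over all ways of inserting $a_r$ self-loops at position $r$ on the left and $b_s$ self-loops at position $s$ on the right. For $a \in \mathbb{N}_0^{n+1}$ and $b \in \mathbb{N}_0^{m+1}$, let $|a|$ and $|b|$ be the sums of the entries, and write
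\[
\lambda^{a,b} = \prod_{r=0}^n \lambda_{i_r}^{a_r} \prod_{s=0}^m \lambda_{j_s}^{b_s}.
\]
Let $p(u, v) = 2^{-u-v-1}\binom{u+v}{u}$ for $u, v \geq 0$, and let $p(u,v) = 0$ if $u < 0$ or $v < 0$.

\begin{definition}
For $\lambda_1, \ldots, \lambda_d \in (-1, 1)$, the coefficient of a base trek $\tau$ is
\begin{equation} \label{eq:w}
w(\tau) = 2^{-l(\tau)-1} D(\lambda_1, \ldots, \lambda_d, \tau) = \sum_{a, b} p(n + |a|, m + |b|)\, \lambda^{a,b}.
\end{equation}
\end{definition}

This $D$ is the function in Definition 2.4 of \cite{Hansen}, where the pairs $(a, b)$ having $\alpha_k$ left and $\beta_k$ right self-loops at each node $k$ are collected into one term with multiplicity $\rho(\tau, \alpha, \beta)$. Since $0 \leq p \leq 1$, the series \eqref{eq:w} is dominated by a product of geometric series and converges absolutely.

Let $\tau'$ and $\tau''$ be $\tau$ with its left and its right end node deleted, respectively. We set $w(\tau') = 0$ if $n = 0$ and $w(\tau'') = 0$ if $m = 0$.

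\begin{lemma} \label{lem:pascal}
For $\tau \in \mathcal{T}_0(i, j)$ we have, as power series in $\lambda_1, \ldots, \lambda_d$,
\begin{equation} \label{eq:rec}
(2 - \lambda_i - \lambda_j)\, w(\tau) = w(\tau') + w(\tau'') + \one_{l(\tau) = 0}.
\end{equation}
\end{lemma}

\begin{proof}
Pascal's rule reads $2p(u, v) = p(u-1, v) + p(u, v-1) + \one_{u = v = 0}$, so
\[
2w(\tau) = \sum_{a,b} p(n + |a| - 1, m + |b|)\lambda^{a,b} + \sum_{a,b} p(n + |a|, m + |b| - 1)\lambda^{a,b} + \one_{l(\tau) = 0}.
\]
In the first sum, the terms with $a_n = 0$ add up to $w(\tau')$. The terms with $a_n \geq 1$ add up to $\lambda_i w(\tau)$, as is seen by lowering $a_n$ by one. In the same way, the second sum equals $w(\tau'') + \lambda_j w(\tau)$.
\end{proof}

If $\mathcal{G}_0$ has directed cycles, the sum $\sum_{\tau \in \mathcal{T}_0(i,j)} w(\tau)\omega(\tau)$ may have infinitely many terms, and we must say how they are added. To sum \emph{by length} is to take the limit, as $L \to \infty$, of the sum over $l(\tau) \leq L$. Alternatively, inserting \eqref{eq:w} turns the sum into a power series in the entries of $\Lambda$. The trek $\tau$ contributes only in degrees at least $l(\tau)$, so each homogeneous part is a finite sum. To sum \emph{by degree} is to add these parts in increasing order. When $\lambda_1 = \cdots = \lambda_d = 0$, the two conventions coincide.

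\begin{theorem} \label{thm:main}
Suppose that $(M, C)$ is compatible with $\mathcal{G}$, that $M$ is stable, and that $\lambda_1, \ldots, \lambda_d \in (-1, 1)$. The solution of \eqref{eq:lyap} satisfies
\begin{equation} \label{eq:trek}
\Sigma_{ij} = \sum_{\tau \in \mathcal{T}_0(i,j)} 2^{-l(\tau)-1} D(\lambda_1, \ldots, \lambda_d, \tau)\, \omega(M, C, \tau), \qquad 1 \leq i, j \leq d,
\end{equation}
in the following senses.
\begin{enumerate}
\item[(a)] If $\Lambda$ has spectral radius less than $1$, the series converge when summed by degree, and \eqref{eq:trek} holds. If in addition $m_{kk} = -1$ for all $k$, then, summing by length,
\begin{equation} \label{eq:special}
\Sigma_{ij} = \sum_{\tau \in \mathcal{T}_0(i,j)} 2^{-l(\tau)-1} \binom{l(\tau)}{n(\tau)} \omega(M, C, \tau).
\end{equation}
\item[(b)] Whatever the spectral radius, \eqref{eq:trek} holds with summation by length whenever the series converge in that sense, and in particular whenever they converge absolutely.
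\end{enumerate}
\end{theorem}

\begin{proof}
Let $E^{(l)}_{ij}$ be the finite sum of $w(\tau)\omega(\tau)$ over the $\tau \in \mathcal{T}_0(i,j)$ of length $l$, with $E^{(-1)} = 0$. Multiply \eqref{eq:rec} by $\omega(\tau)$ and sum over these treks. A trek with $n \geq 1$ consists of an edge $i \leftarrow k$ with $k \neq i$ and an arbitrary $\tau' \in \mathcal{T}_0(k, j)$ of length $l - 1$, and $\omega(\tau) = m_{ik}\omega(\tau')$. The same applies at the right end, and absent edges have weight zero. Therefore
\begin{equation} \label{eq:E}
-(m_{ii} + m_{jj}) E^{(l)}_{ij} = \sum_{k \neq i} m_{ik} E^{(l-1)}_{kj} + \sum_{k \neq j} m_{jk} E^{(l-1)}_{ik} + c_{ij} \one_{l = 0}.
\end{equation}
Summing over $l$ shows that $S = \sum_{l} E^{(l)}$ satisfies
\[
MS + SM^T + C = 0.
\]
This is true numerically if the sum converges, and then $S = \Sigma$ by uniqueness, which is (b).

It is always true as an identity of formal power series in the entries of $\Lambda$. Writing it as $S = \frac12 C + \Phi(S)$ and comparing degrees, we see that the part of $S$ of degree $q$ is $\Phi^q(\frac12 C)$. In case (a) the map $\Phi$ has spectral radius less than $1$, so these parts form a convergent geometric series. Its sum is $(\mathrm{id} - \Phi)^{-1}(\frac12 C)$, which is $\Sigma$ by \eqref{eq:fix}. Finally, if all $\lambda_k$ vanish then $w(\tau) = p(n, m)$, which gives \eqref{eq:special}.
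\end{proof}

The trek rule is now proved. The remainder of this section concerns the convergence condition in (b). We first show that it cannot be dropped, even under all the hypotheses in \cite{Hansen}.

\begin{ex} \label{ex:div}
Let $d = 2$, $C = I$ and
\[
\Lambda = \frac45 \begin{pmatrix} 1 & -1 \\ 1 & -1 \end{pmatrix}, \qquad
M = \frac15 \begin{pmatrix} -1 & -4 \\ 4 & -9 \end{pmatrix}.
\]
Since $\Lambda^2 = 0$, the spectral radius of $\Lambda$ is $0$ and $M$ is stable. Also $|\lambda_1| = |\lambda_2| < 1$. By \eqref{eq:E} the matrices $E^{(l)}$ are symmetric, $E^{(0)} = \mathrm{diag}(\frac52, \frac{5}{18})$, and
\[
E^{(l+1)}_{11} = -4 E^{(l)}_{12}, \qquad
E^{(l+1)}_{22} = \tfrac49 E^{(l)}_{12}, \qquad
E^{(l+1)}_{12} = \tfrac25 \bigl(E^{(l)}_{11} - E^{(l)}_{22}\bigr).
\]
It follows that $E^{(2k+1)}_{12} = \frac89 \bigl(-\frac{16}{9}\bigr)^k$. Each side of a base trek alternates between the two nodes, so $\mathcal{T}_0(1, 2)$ has at most $l + 1$ elements of length $l$. The individual terms $w(\tau)\omega(\tau)$ are thus unbounded, and no ordering of the base treks makes the series converge. Summed by degree, the series stops at degree two and gives the correct solution
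\[
\Sigma = \tfrac12 I + \tfrac14(\Lambda + \Lambda^T) + \tfrac14 \Lambda\Lambda^T = \frac{1}{50}\begin{pmatrix} 61 & 16 \\ 16 & 21 \end{pmatrix}.
\]
\end{ex}

The step that fails in this example is the claim of absolute convergence in Proposition 2.3 of \cite{Hansen}. A bound on $\|\Lambda^n\|$ controls signed sums of trek weights, but not the sums of their absolute values. The claim is restored by the analogue of the walk-summability condition of \cite{Malioutov}. Here $|\Lambda|$ and $|C|$ denote entrywise absolute values.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, if $|\Lambda|$ has spectral radius less than $1$, then the series in \eqref{eq:trek} converges absolutely to $\Sigma_{ij}$.
\end{corollary}

\begin{proof}
Part (a) applied to the pair $(|\Lambda| - I, |C|)$ gives a convergent series of non-negative monomials, which dominates the series for $(M, C)$. Now apply (b).
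\end{proof}

\begin{rem}
Part (b) also holds for one entry at a time. Multiply the off-diagonal entries of $M$ by an indeterminate $z$. By \eqref{eq:E}, the formal series $S(z) = \sum_l E^{(l)} z^l$ solves the resulting Lyapunov equation. Cramer's rule gives $Q(z)S_{ij}(z) = P(z)$ for polynomials with $Q(1) \neq 0$ and $P(1)/Q(1) = \Sigma_{ij}$. If the single series $S_{ij}(1)$ converges, we may put $z = 1$ and obtain $S_{ij}(1) = \Sigma_{ij}$.
\end{rem}

\section{Acyclic models}

When $\mathcal{G}_0$ has no directed cycles there are finitely many base treks, and Theorem \ref{thm:main}(b) applies with nothing to check. We record two consequences of the proof that shorten the treatment of this case in \cite{Hansen}.

\subsection{A finite formula for the coefficients}
Let $\Pi(n, m)$ be the set of the $\binom{n+m}{n}$ lattice paths from $(0,0)$ to $(n, m)$ with steps $(1, 0)$ and $(0, 1)$. We regard a path as the set of its $n + m + 1$ points.

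\begin{proposition}
For any base trek $\tau$, in an acyclic graph or not, and $\lambda_1, \ldots, \lambda_d \in (-1,1)$,
\begin{equation} \label{eq:paths}
w(\tau) = \sum_{\pi \in \Pi(n, m)} \ \prod_{(r, s) \in \pi} \frac{-1}{m_{i_r i_r} + m_{j_s j_s}} > 0.
\end{equation}
\end{proposition}

\begin{proof}
Splitting the paths by their last step shows that the sum satisfies \eqref{eq:rec}. Since $2 - \lambda_i - \lambda_j > 0$, that recursion determines $w$ by induction on the length.
\end{proof}

\begin{ex}[Factor model]
For $\tau: i \leftarrow 1 \blunt 1 \rightarrow j$ there are two lattice paths. With $m_{11} = -1$ they give
\[
w(\tau) = \frac12 \left(\frac{1}{1 - m_{ii}} + \frac{1}{1 - m_{jj}}\right) \frac{-1}{m_{ii} + m_{jj}},
\]
which is the coefficient $d_{ij}$ in Example 3.2 of \cite{Hansen}.
\end{ex}

\subsection{The lower bound on the marginal variance}
The main application of the trek rule in \cite{Hansen} requires only the positivity in \eqref{eq:paths}.

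\begin{proposition}[{\citealp[Proposition 3.3]{Hansen}}]
Suppose $M$ is lower triangular with diagonal entries in $[-1, 0)$ and non-negative off-diagonal entries, and $C$ is diagonal with non-negative entries. Then
\[
\Sigma_{dd} \geq -\frac{c_{dd}}{2m_{dd}} + \frac12 \sum_{i, j < d} m_{di} \Sigma_{ij} m_{dj}.
\]
\end{proposition}

\begin{proof}
All entries of $\Sigma$ are non-negative by \eqref{eq:trek} and \eqref{eq:paths}. For $i < d$, entry $(i, d)$ of \eqref{eq:lyap} therefore gives
\[
2\Sigma_{id} \geq -(m_{ii} + m_{dd})\Sigma_{id} \geq \sum_{j < d} \Sigma_{ij} m_{dj}.
\]
Insert this in entry $(d, d)$, which is $-2m_{dd}\Sigma_{dd} = c_{dd} + 2\sum_{i < d} m_{di}\Sigma_{id}$, and divide by $-2m_{dd} \in (0, 2]$.
\end{proof}

\section{Concluding remarks}

The recursion \eqref{eq:rec} is the Lyapunov equation written for a single trek. Self-loops at the two ends of the trek produce the diagonal terms of the equation, and the two end edges produce the off-diagonal terms. The spectral radius of $\Lambda$ plays no part in this identity. It guarantees convergence by degree, while the spectral radius of $|\Lambda|$ guarantees convergence in any order.

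\end{document}
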